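\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Secret Writing on Vector Dirty Paper:\\ A Channel-Enhancement View}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the Gaussian wiretap channel with Gaussian interference known non-causally to the transmitter, El-Halabi, Liu, Georghiades and Shamai found the secrecy capacity to within half a bit in the scalar degraded case. This paper treats vector channels that need not be degraded. Let $H_1$ and $H_2$ be the input matrices of the legitimate receiver and the eavesdropper, and let $k$ be the number of positive eigenvalues of $H_2^\top H_2-H_1^\top H_1$. For $k=0$ and arbitrary interference matrices, we determine the secrecy capacity exactly and show that Gaussian dirty-paper coding achieves it. For every $k$, this scheme loses at most $1.3k$ bits, and at most half a bit per legitimate receive antenna. An example with a matrix power constraint shows that a loss linear in $k$ can occur. Under a per-codeword power constraint, the same bounds hold for any fixed positive error probability and total-variation leakage whose sum is below one.
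\end{abstract}

\begin{IEEEkeywords}
Channel enhancement, dirty-paper coding, entropy power inequality, multiple antennas, strong converse, wiretap channel
\end{IEEEkeywords}

\section{Introduction}
Additive Gaussian interference costs nothing in capacity if the transmitter knows it in advance. This is Costa's theorem on writing on dirty paper \cite{Costa}, derived from the coding theorem of Gel'fand and Pinsker \cite{GP}. When an eavesdropper is present, the interference can even help, because it also masks the message.

Mitrpant, Vinck and Luo \cite{MVL} and Chen and Vinck \cite{CV} combined dirty-paper coding with wiretap coding and obtained an achievable secrecy rate. El-Halabi, Liu, Georghiades and Shamai \cite{ELGS} used a linear deterministic model to select the auxiliary variable in that rate. Their main theorem \cite[Th.~3]{ELGS} places the resulting scheme within half a bit of the secrecy capacity, provided that the channel is \emph{scalar} and \emph{degraded}.

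Inputs correlated with the interference were used for key agreement in \cite{KDW}, and superposition coding gave better general lower bounds in \cite{GCP,Bunin}. Capacity results are available for modified problems, with feedback \cite{Dai} or with the state revealed to the eavesdropper \cite{Bafghi}. The vector wiretap channel without interference was solved in \cite{KW,OH,LS}. We are not aware of a published converse that matches these lower bounds for non-degraded vector channels with interference.

In this paper we consider vector channels with arbitrary matrices. The loss of Gaussian dirty-paper coding turns out to be controlled by the number $k$ of \emph{input} directions in which the eavesdropper is the stronger receiver. The interference matrices play no part in this number. We prove three results.
\begin{itemize}
\item If $k=0$, Gaussian dirty-paper coding is exactly optimal, and the secrecy capacity has a formula in terms of generalized eigenvalues (Theorem~\ref{thm:exact}).
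\item For every channel, the loss is at most $\frac12\min\{r,\,k\log_2 6\}$ bits, where $r$ is the rank of the legitimate receiver's channel (Theorem~\ref{thm:gap}). Under a matrix power constraint, the loss can be linear in $k=r$.
\item Under a per-codeword power constraint, these upper bounds remain valid for error probability $\epsilon$ and total-variation leakage $\delta$ whenever $\epsilon+\delta<1$ (Theorem~\ref{thm:strong}). For $k=0$ this is a strong converse.
\end{itemize}
The channel of \cite[Th.~3]{ELGS} is a scalar instance of $k=0$. For $k\geq1$ we do not determine the exact capacity.

The converse enhances the legitimate receiver until it can simulate both the eavesdropper's signal and a noisy copy of the interference. Channel enhancement is due to Weingarten, Steinberg and Shamai \cite{WSS}. Liu and Shamai \cite{LS} applied it to wiretap channels, and generalized eigenvalues appear in that setting in \cite{BLPS}. Applying the entropy power inequality to an artificial noisy copy of a source is an idea of Ozarow \cite{Ozarow}. Other borrowed tools are credited where they are used.

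Sec.~\ref{sec:model} sets up the model. Sec.~\ref{sec:exact} solves the case $k=0$, and Sec.~\ref{sec:gap} reduces the general case to it. Sec.~\ref{sec:strong} treats nonvanishing error and leakage, and Sec.~\ref{sec:con} collects some remarks. Technical proofs are in the appendices.

\section{Secret Writing on Vector Dirty Paper}\label{sec:model}
\subsection{Gaussian Model}
At time $i$, the legitimate receiver ($j=1$) and the eavesdropper ($j=2$) observe
\begin{equation}
Y_j[i]=H_jX[i]+G_jS[i]+N_j[i].\label{eq:ch}
\end{equation}
Here $X[i]\in\mathbb R^t$, $S[i]\in\mathbb R^m$ with $m\geq1$, and $Y_j[i]\in\mathbb R^{\ell_j}$. The vectors $S[i]$, $N_1[i]$ and $N_2[i]$ are independent, standard Gaussian, and i.i.d.\ in time. The real matrices $H_j,G_j$ are arbitrary and known to all terminals. A possibly randomized encoder maps $S^n$ and an independent uniform message $W\in\mathcal W$ to $X^n$, subject to
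\begin{equation}
\frac1n\sum_{i=1}^n\E\big[X[i]X[i]^\top\big]\in\mathcal Q.\label{eq:pow}
\end{equation}
The set $\mathcal Q$ is a nonempty compact convex set of positive semidefinite matrices such that $0\preceq Q'\preceq Q\in\mathcal Q$ implies $Q'\in\mathcal Q$. This covers total, per-antenna and matrix power constraints.

As in \cite{ELGS}, the secrecy capacity $C_s$ is the supremum of the rates at which the average error probability and $\frac1nI(W;Y_2^n)$ can both tend to zero. We shall also use the per-codeword constraint
\begin{equation}
\frac1n\sum_{i=1}^nX[i]X[i]^\top\in\mathcal Q\quad\text{almost surely}\label{eq:pow2}
\end{equation}
and the \emph{leakage} $\|P_{WY_2^n}-P_WP_{Y_2^n}\|$, where $\|P-P'\|:=\sup_{\mathcal B}|P(\mathcal B)-P'(\mathcal B)|$. Logarithms are natural unless a base is shown.

For a triple $(U,X,S)$ independent of the noises, the rate of \cite{CV} is
\begin{equation}
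R(U,X):=I(U;Y_1)-\max\{I(U;S),I(U;Y_2)\}.\label{eq:CV}
\end{equation}
The \emph{Gaussian dirty-paper rate} $R_G$ is the supremum of \eqref{eq:CV} over zero-mean jointly Gaussian vectors $(U,X,S)$ with $\E[XX^\top]\in\mathcal Q$. We need the following version of the known coding theorem. A proof is included in Appendix~\ref{app:ach}.

\begin{proposition}\label{prop:ach}
Suppose that $(1+\eta)\E[XX^\top]\in\mathcal Q$ for some $\eta>0$, where $(U,X,S)$ need not be jointly Gaussian. Every positive rate below $R(U,X)$ is achieved by codes that satisfy \eqref{eq:pow2} and whose error probability, leakage and $\frac1nI(W;Y_2^n)$ tend to zero. The same holds for every positive rate below $R_G$. In particular, $C_s\geq R_G$.
\end{proposition}

\subsection{Normalized Model}
Put $d:=t+m$, $h_0:=\frac m2\log(2\pi e)$, and
\[
V:=\begin{bmatrix}X\\S\end{bmatrix},\qquad A_j:=[H_j\;\;G_j],\qquad \Gamma_j:=A_j^\top A_j,\qquad J:=[0\;\;I_m].
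\]
Thus $S=JV$. Let $r:=\operatorname{rank}A_1$, and let $k$ be the number of positive eigenvalues of $H_2^\top H_2-H_1^\top H_1$.

An \emph{ensemble} is any pair $(W,V^n)$ that is independent of the noises and in which $V^n$ has finite second moments. We do not require $S^n$ to be Gaussian or independent of $W$; this freedom is needed in Sec.~\ref{sec:strong}. For an ensemble, define $K_n:=\frac1n\sum_i\E[V[i]V[i]^\top]$ and
\begin{equation}
\mathcal R_n:=\frac1n\Big[I(W;Y_1^n)-\max\big\{nh_0-h(S^n|W),\;I(W;Y_2^n)\big\}\Big].\label{eq:Rn}
\end{equation}
When bounding $\mathcal R_n$ from above, we may assume that $h(S^n|W)$ is finite. For a code, $h(S^n|W)=nh_0$. By Fano's inequality, a sequence of codes achieving secrecy rate $R$ therefore satisfies
\begin{equation}
R\leq\liminf_n\mathcal R_n.\label{eq:fano}
\end{equation}

Let $R_0(A_1,A_2)$ be the supremum of \eqref{eq:CV} over jointly Gaussian $(U,V)$ with $V\sim\mathcal N(0,I_d)$, disregarding $\mathcal Q$. Let $\mathcal T$ be the set of $d\times d$ matrices
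\[
T=\begin{bmatrix}T_X&T_S\\0&I_m\end{bmatrix}\quad\text{with}\quad T_XT_X^\top+T_ST_S^\top\in\mathcal Q.
\]

\begin{lemma}\label{lem:norm}
We have $R_G=\sup_{T\in\mathcal T}R_0(A_1T,A_2T)$. Moreover, suppose that the diagonal blocks of $K_n$ satisfy $K_{XX}\in\mathcal Q$ and $K_{SS}\preceq\sigma I$ with $\sigma\geq1$. Then there are $T\in\mathcal T$ and vectors $V'[i]=(X'[i],S[i])$, linear in $V[i]$, such that $V[i]=TV'[i]$ almost surely and $\frac1n\sum_i\E[V'[i]V'[i]^\top]\preceq\sigma I$.
\end{lemma}

Passing to the input $V'$ and the channel $(A_1T,A_2T)$ leaves $\mathcal R_n$ unchanged. The new input matrices are $H_jT_X$, so neither $k$ nor $r$ increases.

For a $d\times d$ matrix $\Gamma\succeq0$, let $Y_\Gamma:=\Gamma^{1/2}V+N$ with fresh standard Gaussian noise. An observation $AV+N$ is statistically equivalent to $Y_{A^\top A}$, and the pair $(Y_\Gamma,Y_{\Gamma'})$ is equivalent to $Y_{\Gamma+\Gamma'}$. Hence $Y_\Gamma$ is a degraded version of $Y_{\Gamma'}$ whenever $\Gamma\preceq\Gamma'$. Write
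\[
I_\Gamma:=I(V^n;Y_\Gamma^n),\qquad I_{\Gamma|W}:=I(V^n;Y_\Gamma^n|W),\qquad f_K(\Gamma):=\tfrac12\log\det(I+K\Gamma),\qquad f:=f_I.
\]
Then $I(W;Y_\Gamma^n)=I_\Gamma-I_{\Gamma|W}$. Since $\det(I+K\Gamma)$ equals both $\det(I+\Gamma^{1/2}K\Gamma^{1/2})$ and $\det K\det(K^{-1}+\Gamma)$,
\begin{equation}
f(\Gamma)\leq f_K(\Gamma)\leq f(\Gamma)+\tfrac12\log\det K\qquad\text{for }K\succeq I.\label{eq:fK}
\end{equation}
We also use the following form of the conditional maximum-entropy inequality of Thomas \cite{Thomas}.

\begin{lemma}\label{lem:thomas}
If $K_n\preceq K$ and $0\preceq\Gamma\preceq\Gamma'$, then $I_{\Gamma'}-I_\Gamma\leq n[f_K(\Gamma')-f_K(\Gamma)]$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lem}.

\section{Eavesdropper with a Weaker Input Channel}\label{sec:exact}
The condition $k=0$ says that $H_2^\top H_2\preceq H_1^\top H_1$. It is much weaker than degradedness, which requires $\Gamma_2\preceq\Gamma_1$. For example, it allows the eavesdropper to see, with arbitrarily large gain, components of the interference that the legitimate receiver does not see at all.

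\begin{theorem}\label{thm:exact}
Suppose that $H_2^\top H_2\preceq H_1^\top H_1$, and let $G_1,G_2$ be arbitrary. Then
\begin{equation}
C_s=R_G=\sup_{T\in\mathcal T}\inf_{\Phi\succ0}\Big\{f(T^\top\Gamma_1T)+\frac12\sum_{i=1}^d(\log\mu_i)^+-\frac m2\log\Big[\det(I+T^\top\Gamma_2T)^{1/m}+(\det\Phi)^{1/m}\Big]\Big\},\label{eq:cap}
\end{equation}
where $\Phi$ is $m\times m$, $x^+:=\max\{x,0\}$, and $\mu_1,\dots,\mu_d$ are the eigenvalues of
\[
(I+T^\top\Gamma_1T)^{-1}(I+T^\top\Gamma_2T+J^\top\Phi J).
\]
\end{theorem}

The proof rests on two propositions. The first gives a family of upper bounds. The second constructs an auxiliary variable from the best bound in the family.

\subsection{Upper Bound from an Enhanced Receiver}
Call $(\lambda,\Phi,\tilde\Gamma)$ \emph{feasible} if $0<\lambda<1$, $\Phi\succ0$, and
\begin{equation}
\Delta_1:=\tilde\Gamma-\Gamma_1\succeq0,\qquad \Delta_2:=\tilde\Gamma-\Gamma_2-J^\top\Phi J\succeq0.\label{eq:feas}
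\end{equation}
With $h_b$ the binary entropy function, define
\begin{align*}
c(\lambda,\Phi)&:=\tfrac\lambda2\log\det\Phi+\tfrac m2h_b(\lambda),\\
\psi(\lambda,\Phi,\tilde\Gamma)&:=f(\tilde\Gamma)-(1-\lambda)f(\Gamma_2)-c(\lambda,\Phi).
\end{align*}
Let $\psi^*$ be the infimum of $\psi$ over feasible triples.

\begin{proposition}\label{prop:ub}
For any channel, and any ensemble with $K_n\preceq K$ where $K\succeq I$,
\[
\mathcal R_n\leq\psi^*+\tfrac12\log\det K.
\]
\end{proposition}

\begin{IEEEproof}
Fix a feasible triple, and let $\hat S[i]:=\Phi^{1/2}S[i]+N_3[i]$ with fresh standard Gaussian noise. Lieb's form of the entropy power inequality \cite{Lieb} states that independent vectors $Z,Z'\in\mathbb R^p$ with finite second moments satisfy
\[
h(Z+Z')\geq\lambda h(Z)+(1-\lambda)h(Z')+\tfrac p2h_b(\lambda).
\]
Applying it conditionally on $(Y_2^n,W)$, with $p=nm$, gives
\begin{align*}
I(V^n;\hat S^n|Y_2^n,W)&=h(\hat S^n|Y_2^n,W)-nh_0\\
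&\geq\lambda\big[h(S^n|Y_2^n,W)-nh_0\big]+nc(\lambda,\Phi)\\
&\geq\lambda\big[h(S^n|W)-I_{\Gamma_2|W}-nh_0\big]+nc(\lambda,\Phi).
\end{align*}
The last step uses $I(S^n;Y_2^n|W)\leq I_{\Gamma_2|W}$. Since $\Delta_2\succeq0$, the pair $(Y_2,\hat S)$ is a degraded version of $Y_{\tilde\Gamma}$. Thus
\begin{align*}
I_{\tilde\Gamma|W}&\geq I_{\Gamma_2|W}+I(V^n;\hat S^n|Y_2^n,W)\\
&\geq(1-\lambda)\big[I_{\Gamma_2}-I(W;Y_2^n)\big]-\lambda\big[nh_0-h(S^n|W)\big]+nc(\lambda,\Phi).
\end{align*}
Since $\Delta_1\succeq0$, we also have $I(W;Y_1^n)\leq I_{\tilde\Gamma}-I_{\tilde\Gamma|W}$. Therefore
\begin{align*}
n\mathcal R_n&\leq I(W;Y_1^n)-\lambda\big[nh_0-h(S^n|W)\big]-(1-\lambda)I(W;Y_2^n)\\
&\leq\lambda I_{\tilde\Gamma}+(1-\lambda)(I_{\tilde\Gamma}-I_{\Gamma_2})-nc(\lambda,\Phi)\\
&\leq n\big[f_K(\tilde\Gamma)-(1-\lambda)f_K(\Gamma_2)-c(\lambda,\Phi)\big],
\end{align*}
where Lemma~\ref{lem:thomas} was applied to $0\preceq\tilde\Gamma$ and to $\Gamma_2\preceq\tilde\Gamma$. Now use \eqref{eq:fK} and take the infimum.
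\end{IEEEproof}

\subsection{A Matching Auxiliary Variable}
\begin{proposition}\label{prop:match}
If $H_2^\top H_2\preceq H_1^\top H_1$, then $R_0(A_1,A_2)=\psi^*$.
\end{proposition}

\begin{IEEEproof}
Proposition~\ref{prop:ub} with $n=1$, $W=U$ and $K=I$ gives $0\leq R_0\leq\psi^*$. We prove $R_0\geq\psi^*$ in four steps.

\emph{Step 1: Multipliers.} Fix $\eta\in(0,\frac12)$, and minimize $\psi$ over feasible triples with $\eta\leq\lambda\leq1-\eta$. Feasibility gives $f(\tilde\Gamma)\geq\frac12\log\det(I+\Phi)$. Also, $\log(1+x)-\lambda\log x\geq\eta|\log x|$ for $x>0$. On a sublevel set of $\psi$, the eigenvalues of $\Phi$ therefore stay in a compact subset of $(0,\infty)$, and then $\tilde\Gamma$ is bounded. So a minimizer $(\lambda,\Phi,\tilde\Gamma)$ exists.

The objective is differentiable. The constraints \eqref{eq:feas} are linear matrix inequalities that can be satisfied strictly. Hence the Karush--Kuhn--Tucker conditions are necessary: there exist $M_1,M_2\succeq0$ with
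\begin{equation}
(I+\tilde\Gamma)^{-1}=M_1+M_2,\qquad JM_2J^\top=\Sigma:=\lambda\Phi^{-1},\qquad \Delta_1M_1=\Delta_2M_2=0.\label{eq:kkt}
\end{equation}

\emph{Step 2: Rank reduction.} Put
\[
F:=M_2J^\top\Sigma^{-1},\qquad M:=F\Sigma F^\top,\qquad M':=M_2-M.
\]
By \eqref{eq:kkt}, $JF=I_m$ and $\Delta_2F=0$, and hence $\Delta_2M'=0$. The matrix $M'$ vanishes outside its upper left $t\times t$ block $M'_{XX}$. That block is a Schur complement of $M_2$, so $M'\succeq0$. From $\Delta_1=\Delta_2+J^\top\Phi J+\Gamma_2-\Gamma_1$ we obtain
\[
0\leq\tr(\Delta_1M')=\tr\big[(H_2^\top H_2-H_1^\top H_1)M'_{XX}\big]\leq0.
\]
This is the only use of the hypothesis. It gives $\Delta_1M'=0$, and so
\begin{equation}
\Delta_1M=\Delta_1(I+\tilde\Gamma)^{-1}.\label{eq:slack}
\end{equation}

\emph{Step 3: The auxiliary variable.} Since $M\preceq(I+\tilde\Gamma)^{-1}$, the matrix $(I+\tilde\Gamma)^{1/2}F\Sigma^{1/2}$ is a contraction. Hence
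\[
\Theta:=\Sigma^{-1}-F^\top(I+\tilde\Gamma)F\succeq0.
\]
Let $F_X$ consist of the first $t$ rows of $F$. With $V\sim\mathcal N(0,I)$ and fresh standard Gaussian $N'$, choose
\begin{equation}
U:=\big(X-F_XS,\;\;\Theta^{1/2}S+N'\big).\label{eq:U}
\end{equation}
Given $U$, the vector $V$ equals $FS$ plus a constant, and $S$ has inverse covariance
\[
\Omega:=I+F_X^\top F_X+\Theta=\Sigma^{-1}-F^\top\tilde\Gamma F.
\]
Thus $I(U;S)=\frac12\log\det\Omega$ and $I(V;Y_j|U)=\frac12\log\det(I+\Omega^{-1}F^\top\Gamma_jF)$. It follows that
\begin{equation}
I(U;Y_j)-I(U;S)=f(\Gamma_j)-\tfrac12\log\det(\Omega+F^\top\Gamma_jF).\label{eq:diff}
\end{equation}
For $j=1$, identity \eqref{eq:slack} gives
\[
\det(\Omega+F^\top\Gamma_1F)=\det(\Sigma^{-1}-F^\top\Delta_1F)=\frac{\det(I-\Delta_1M)}{\det\Sigma}=\frac{\det(I+\Gamma_1)}{\det\Sigma\,\det(I+\tilde\Gamma)}.
\]
For $j=2$, the relations $\Delta_2F=0$ and $JF=I$ give
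\[
\Omega+F^\top\Gamma_2F=\Sigma^{-1}-\Phi=(1-\lambda)\Sigma^{-1}.
\]
Substituting into \eqref{eq:diff}, we find
\begin{align*}
\alpha_1&:=I(U;Y_1)-I(U;S)=f(\tilde\Gamma)-\tfrac12\log\det\Phi+\tfrac m2\log\lambda,\\
\alpha_2&:=I(U;Y_1)-I(U;Y_2)=f(\tilde\Gamma)-f(\Gamma_2)+\tfrac m2\log(1-\lambda).
\end{align*}

\emph{Step 4: Balancing the two rates.} At the minimizer, these formulas show that
\[
\psi=\lambda\alpha_1+(1-\lambda)\alpha_2\qquad\text{and}\qquad\frac{\partial\psi}{\partial\lambda}=\alpha_1-\alpha_2.
\]
Minimality in $\lambda$ forces $\lambda=\eta$ if $\alpha_1>\alpha_2$, and $\lambda=1-\eta$ if $\alpha_1<\alpha_2$. Both rates are at most $I(V;Y_1)=f(\Gamma_1)$. So in every case
\[
\psi^*\leq\psi=(1-\eta)\min\{\alpha_1,\alpha_2\}+\eta\max\{\alpha_1,\alpha_2\}\leq(1-\eta)R_0+\eta f(\Gamma_1).
\]
Letting $\eta\to0$ completes the proof.
\end{IEEEproof}

\subsection{Secrecy Capacity}
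\begin{IEEEproof}[Proof of Theorem~\ref{thm:exact}]
Given a code, apply Lemma~\ref{lem:norm} with $\sigma=1$. The channel $(A_1T,A_2T)$ still has $k=0$. Propositions~\ref{prop:ub} and~\ref{prop:match} then give $\mathcal R_n\leq R_0(A_1T,A_2T)\leq R_G$. With \eqref{eq:fano} and Proposition~\ref{prop:ach}, this proves $C_s=R_G$.

To obtain \eqref{eq:cap}, we evaluate $\psi^*$ for the channel $(A_1T,A_2T)$. If $P_1,P_2\succ0$ and $P_1^{-1}P_2$ has eigenvalues $\mu_i$, then
\[
\min\{\det P:\,P\succeq P_1,\ P\succeq P_2\}=\det P_1\prod_i\max\{1,\mu_i\}.
\]
Indeed, a congruence reduces this to $P_1=I$ and $P_2$ diagonal. Monotonicity of ordered eigenvalues gives the lower bound, and a diagonal $P$ attains it. Taking $P=I+\tilde\Gamma$ performs the minimization over $\tilde\Gamma$. The minimization over $\lambda$ follows from
\[
\max_{0<\lambda<1}\big[(1-\lambda)\log x+\lambda\log y+h_b(\lambda)\big]=\log(x+y),\qquad x,y>0.
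\]
Taking the supremum over $T$, as in Lemma~\ref{lem:norm}, gives \eqref{eq:cap}.
\end{IEEEproof}

For comparison with \cite{ELGS}, take scalar gains with $|h_2|\leq|h_1|$ and unit power. Put $a_j:=(h_ju,\;g_j+h_jv)^\top$. Then \eqref{eq:cap} becomes
\[
C_s=\sup_{u^2+v^2\leq1}\;\inf_{\phi>0}\;\frac12\log\frac{(1+|a_1|^2)\,\mu}{1+|a_2|^2+\phi},
\]
where $\mu$ is the larger eigenvalue of $(I+a_1a_1^\top)^{-1}(I+a_2a_2^\top+\phi J^\top J)$. The two eigenvalues lie on either side of $1$, as the Rayleigh quotients at $(1,0)^\top$ and at a vector orthogonal to $a_1$ show. The model of \cite[Th.~3]{ELGS} is the further special case $(h_2,g_2)=\beta(h_1,g_1)$ with $|\beta|\leq1$.

\section{General Gaussian Model}\label{sec:gap}
We now drop all assumptions on the channel matrices.

\begin{theorem}\label{thm:gap}
For arbitrary $H_1,H_2,G_1,G_2$,
\[
R_G\leq C_s\leq R_G+\gamma,\qquad\text{where }\gamma:=\tfrac12\min\{r\log2,\;k\log6\}.
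\]
In bits, the gap is at most $\min\{r/2,\;1.3k\}$.
\end{theorem}

In particular, the half-bit guarantee of \cite{ELGS} extends to every channel whose legitimate receiver has one antenna. If instead the eavesdropper has one antenna, then $k\leq1$, and the gap is below $1.3$ bits however large the other dimensions are.

\subsection{Bounding the Gap}
\begin{proposition}\label{prop:gap}
For any channel, and any ensemble with $K_{XX}\in\mathcal Q$ and $K_{SS}\preceq\sigma I$ where $\sigma\geq1$,
\[
\mathcal R_n\leq R_G+\gamma+\tfrac d2\log\sigma.
\]
\end{proposition}

\begin{IEEEproof}
By Lemma~\ref{lem:norm}, it suffices to assume $K_n\preceq\sigma I$ and to prove the bound with $R_0=R_0(A_1,A_2)$ in place of $R_G$. We treat the two terms of $\gamma$ separately.

\emph{Part 1: The gap $\frac k2\log6$.} The case $k=0$ follows from Propositions~\ref{prop:ub} and~\ref{prop:match}, so let $k\geq1$. We pass to an auxiliary channel to which those propositions apply. We then imitate that channel by sending artificial noise, a device from \cite{GN}, in $k$ directions.

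Let $\mathcal L\subset\mathbb R^t$ be a subspace of dimension $t-k$ on which $|H_2x|\leq|H_1x|$. Equip $\mathbb R^t$ with the inner product defined by $2I+H_1^\top H_1$. Let the columns of the $t\times k$ matrix $E$ be an orthonormal basis of the orthogonal complement of $\mathcal L$ in this inner product. Then
\begin{equation}
E^\top H_1^\top H_1E=I_k-2E^\top E.\label{eq:E}
\end{equation}
In particular, $E^\top E\preceq\frac12I$. Every $x$ has a unique decomposition $x=x_0+Ee$ with $x_0\in\mathcal L$, and orthogonality gives
\[
|H_1x_0|^2+|e|^2=|H_1x|^2+2q(x),\qquad q(x):=|x|^2-|x_0|^2.
\]
The quadratic form $q$ vanishes on $\mathcal L$, so it has at most $k$ positive eigenvalues. All its eigenvalues are at most $1$. Hence $q(x)\leq|Bx|^2$ for some $k\times t$ matrix $B$ with orthonormal rows.

Define the auxiliary channel by
\[
Y_1^\sharp:=\big(Y_1,\;\sqrt2BX+N_4\big),\qquad Y_2^\flat:=Y_2+H_2E\xi,
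\]
where $N_4,\xi\sim\mathcal N(0,I_k)$ are fresh noises. This change cannot decrease $\mathcal R_n$. After whitening the noise, the eavesdropper's input matrix is $H_2^\flat=(I+H_2EE^\top H_2^\top)^{-1/2}H_2$. It satisfies
\begin{align*}
|H_2^\flat x|^2&=\min_{e'}\big\{|H_2(x-Ee')|^2+|e'|^2\big\}\\
&\leq|H_2x_0|^2+|e|^2\leq|H_1x_0|^2+|e|^2\leq|H_1x|^2+2|Bx|^2.
\end{align*}
So the auxiliary channel meets the hypothesis of Proposition~\ref{prop:match}.

To reserve power for the artificial noise, put $Z:=(I-EE^\top)^{1/2}\succ0$ and regard $X':=Z^{-1}X$ as the input. The hypothesis is preserved. The averaged second moment of $(X',S)$ is at most $K:=\sigma\operatorname{diag}(Z^{-2},I_m)$, and $K\succeq I$. By Propositions~\ref{prop:ub} and~\ref{prop:match}, for every $\eta>0$ there is a vector $U$, jointly Gaussian with a standard Gaussian pair $(X',S)$, such that
\begin{equation}
I(U;Y_1^\sharp)-\max\{I(U;S),I(U;Y_2^\flat)\}\geq\mathcal R_n-\tfrac d2\log\sigma+\tfrac12\log\det(I-E^\top E)-\eta.\label{eq:auxrate}
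\end{equation}
Here $Y_1^\sharp=(Y_0,Y_4)$, with
\[
Y_0=H_1ZX'+G_1S+N_1,\qquad Y_4=\sqrt2BZX'+N_4,\qquad Y_2^\flat=H_2(ZX'+E\xi)+G_2S+N_2.
\]

On the original channel, use the same $U$ and the input $X:=ZX'+E\xi$. Then $(X,S)$ is standard Gaussian, $Y_2=Y_2^\flat$, and $Y_1=Y_0+H_1E\xi$. Only the legitimate receiver's term in \eqref{eq:auxrate} changes. Since $BZ^2B^\top\preceq I_k$,
\[
I(U;Y_1^\sharp)-I(U;Y_0)=I(U;Y_4|Y_0)\leq h(Y_4)-h(N_4)\leq\tfrac k2\log3.
\]
Next, $I(U;Y_0)=I(U;Y_1,\xi)$, so by \eqref{eq:E},
\begin{align*}
I(U;Y_0)-I(U;Y_1)=I(U;\xi|Y_1)&\leq I(\xi;U,X',S,Y_1)\\
&=\tfrac12\log\det(I+E^\top H_1^\top H_1E)\\
&=\tfrac k2\log2+\tfrac12\log\det(I-E^\top E).
\end{align*}
This determinant cancels the one in \eqref{eq:auxrate}. We conclude that
\[
R_0\geq R(U,X)\geq\mathcal R_n-\tfrac d2\log\sigma-\tfrac k2\log6-\eta,
\]
and we let $\eta\to0$.

\emph{Part 2: The gap $\frac r2\log2$.} We use vector forms of the two bounds in \cite[Prop.~1]{ELGS}. First,
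\[
h(Y_1^n|W)\geq h(Y_1^n,S^n|W)-h(S^n|Y_1^n)\geq h(S^n|W)+h(N_1^n)-h(S^n|Y_1^n).
\]
Bounding $h(Y_1^n,S^n)$ by its value for i.i.d.\ $V[i]\sim\mathcal N(0,\sigma I)$, we get
\[
n\mathcal R_n\leq h(Y_1^n,S^n)-h(N_1^n)-nh_0\leq n\big[b_1+\tfrac d2\log\sigma\big],\qquad b_1:=\tfrac12\log\det(I+H_1H_1^\top).
\]
Second, by Lemma~\ref{lem:thomas} and \eqref{eq:fK},
\[
n\mathcal R_n\leq I(W;Y_1^n|Y_2^n)\leq I_{\Gamma_1+\Gamma_2}-I_{\Gamma_2}\leq n\big[b_2+\tfrac d2\log\sigma\big],\qquad b_2:=f(\Gamma_1+\Gamma_2)-f(\Gamma_2).
\]
Now let $V$ be standard Gaussian and $U:=A_1V+N'$, with fresh standard Gaussian $N'$. This is the auxiliary variable of \cite{ELGS} with noise added, as in distributed decode--forward \cite{LKK}. We have $h(U|S)=h(N')+b_1$, $h(U|Y_2)=h(N')+b_2$, and
\[
h(U|Y_1)-h(N')=f(2\Gamma_1)-f(\Gamma_1)\leq\tfrac r2\log2.
\]
Thus
\[
R_0\geq\min\{h(U|S),h(U|Y_2)\}-h(U|Y_1)\geq\min\{b_1,b_2\}-\tfrac r2\log2,
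\]
which completes the proof.
\end{IEEEproof}

Theorem~\ref{thm:gap} follows from Proposition~\ref{prop:ach}, inequality \eqref{eq:fano}, and Proposition~\ref{prop:gap} with $\sigma=1$.

\subsection{The Order of the Gap}
The constants in $\gamma$ may be improvable, but the linear growth is not.

\begin{proposition}\label{prop:sharp}
There is an absolute constant $c_0>0$ with the following property. For every $k\geq1$, the channel with $H_1=G_1=\frac13I_k$, $H_2=I_k$, $G_2=0$ and $\mathcal Q=\{Q:0\preceq Q\preceq I_k\}$ has $R_G=0$ and $C_s\geq c_0k$.
\end{proposition}

\begin{IEEEproof}
Let $(U,X,S)$ be jointly Gaussian. We may take $U$ to be standard. For $Y$ jointly Gaussian with $U$, we have $I(U;Y)=-\frac12\log\det(I-\Sigma_Y)$, where $\Sigma_Y$ is the covariance of $\E[U|Y]$. This is an increasing convex function of $\Sigma_Y$. Put $C_X:=\E[UX^\top]$ and $C_S:=\E[US^\top]$. Then $\Sigma_S=C_SC_S^\top$, $\Sigma_{Y_2}\succeq\frac12C_XC_X^\top$, and
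\[
\Sigma_{Y_1}\preceq\tfrac19(C_X+C_S)(C_X+C_S)^\top\preceq\tfrac29\big(C_XC_X^\top+C_SC_S^\top\big)\preceq\tfrac12(\Sigma_{Y_2}+\Sigma_S).
\]
Hence $I(U;Y_1)\leq\frac12[I(U;Y_2)+I(U;S)]$, and $R_G=0$.

Now let $U$ consist of $k$ independent uniform signs, independent of $S$, and let $X$ have coordinates $\frac12U_aS_a$. Then $U$ is also independent of $X$, so $I(U;S)=I(U;Y_2)=0$. Given $U_a=\pm1$, the $a$th coordinate of $Y_1$ has variance $1+\frac14$ or $1+\frac1{36}$, respectively. So $I(U;Y_1)=c_0k$ with $c_0>0$, and Proposition~\ref{prop:ach} applies.
\end{IEEEproof}

\section{Nonvanishing Error and Leakage}\label{sec:strong}
For discrete wiretap channels without state, a strong converse was proved in \cite{HTW} for degraded channels and in \cite{TW} in general. The next theorem gives a bound of this kind for the channel \eqref{eq:ch}, with a remainder that does not depend on the channel matrices.

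\begin{theorem}\label{thm:strong}
Let $\epsilon,\delta\geq0$ and $\epsilon+\delta<1$. Every code of length $n$ that satisfies \eqref{eq:pow2}, has average error probability at most $\epsilon$, and has leakage at most $\delta$ obeys
\[
\log|\mathcal W|\leq n(R_G+\gamma)+c_1\sqrt{\frac n{1-\epsilon-\delta}},
\]
where $c_1$ depends only on $t,m,\ell_1,\ell_2$. In particular, if $H_2^\top H_2\preceq H_1^\top H_1$ and $\epsilon,\delta>0$, the largest asymptotic rate of such codes is given by \eqref{eq:cap}.
\end{theorem}

Following Tyagi and Watanabe \cite{TW}, we condition on the event that decoding succeeds and the eavesdropper's likelihood ratio is bounded. Conditioning distorts the channel noise, and the following lemma restores it. Its proof, in Appendix~\ref{app:noise}, uses the Gaussian Poincar\'e inequality in the manner of \cite{PV,FT}.

\begin{lemma}\label{lem:noise}
Let $P$ be the law of $(W,V^n,N_1^n,N_2^n)$ induced by a code. Let $\tilde P:=P(\cdot|\mathcal E)$ for an event with $P(\mathcal E)\geq1/\tau$. Let $P^*$ be the law under which $(W,V^n)$ is distributed as under $\tilde P$ and the noises are standard Gaussian and independent of it. Then, for $j=1,2$,
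\[
\big|I_{\tilde P}(W;Y_j^n)-I_{P^*}(W;Y_j^n)\big|\leq\sqrt{\tau n\ell_j}+\log\tau.
\]
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:strong}]
We may assume that the decoder $\hat W(Y_1^n)$ is deterministic. Put $\tau:=2/(1-\epsilon-\delta)$ and
\[
\mathcal B:=\{(w,y_2^n):p(y_2^n|w)>\tau p(y_2^n)\}.
\]
This set has probability at most $1/\tau$ under $P_WP_{Y_2^n}$, and hence at most $\delta+1/\tau$ under $P$. The event $\mathcal E:=\{\hat W=W,\ (W,Y_2^n)\notin\mathcal B\}$ therefore has probability at least $1/\tau$. Define $\tilde P$ and $P^*$ as in Lemma~\ref{lem:noise}, and note that $\tilde P\leq\tau P$.

Under $\tilde P$, the message is a function of $Y_1^n$, and each of its values has probability at most $\tau/|\mathcal W|$. Also $\tilde P_{WY_2^n}\leq\tau^2P_WP_{Y_2^n}$. Consequently,
\begin{equation}
I_{\tilde P}(W;Y_1^n)\geq\log|\mathcal W|-\log\tau,\qquad I_{\tilde P}(W;Y_2^n)\leq D(\tilde P_{WY_2^n}\|P_WP_{Y_2^n})\leq2\log\tau.\label{eq:tilt}
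\end{equation}

Next we check the ensemble given by $P^*$. Since $\mathcal Q$ is closed and convex, \eqref{eq:pow2} gives $K_{XX}\in\mathcal Q$. By the Cauchy--Schwarz inequality, every square-integrable $\zeta$ satisfies
\[
|\E_{\tilde P}\zeta-\E_P\zeta|\leq\sqrt{\tau\operatorname{Var}_P\zeta}.
\]
Taking $\zeta=\sum_i(u^\top S[i])^2$ for unit vectors $u$ gives $K_{SS}\preceq\sigma I$ with $\sigma:=1+\sqrt{2\tau/n}$. Taking $\zeta=|S^n|^2$ gives $\E_{\tilde P}|S^n|^2\geq nm-\sqrt{2\tau nm}$. Therefore
\begin{equation}
nh_0-h_{P^*}(S^n|W)=D(\tilde P_{S^n|W}\|P_{S^n}|\tilde P_W)+\tfrac12\big(nm-\E_{\tilde P}|S^n|^2\big)\leq\log\tau+\sqrt{\tau nm/2}.\label{eq:def}
\end{equation}

Apply Proposition~\ref{prop:gap} to $P^*$, and insert \eqref{eq:tilt}, \eqref{eq:def} and Lemma~\ref{lem:noise}. This yields
\[
\log|\mathcal W|\leq n(R_G+\gamma)+5\log\tau+\sqrt{\tau n}\Big(\sqrt{\ell_1}+\sqrt{\ell_2}+\sqrt{m/2}+d/\sqrt2\Big).
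\]
Since $\log\tau\leq\sqrt{\tau n}$, the stated bound follows. The last assertion follows from this bound with $\gamma=0$, Proposition~\ref{prop:ach} and Theorem~\ref{thm:exact}.
\end{IEEEproof}

\section{Concluding Remarks}\label{sec:con}
A secret message must be independent of the interference and nearly independent of the eavesdropper's signal. The upper bound of \cite{ELGS} uses these two facts one at a time. The enhanced receiver uses them together, and the multipliers of the best enhancement specify the auxiliary variable \eqref{eq:U}. This gives the exact secrecy capacity whenever $H_2^\top H_2\preceq H_1^\top H_1$. Each input direction that violates this condition costs Gaussian dirty-paper coding less than $1.3$ bits.

We have not found the exact capacity for $k\geq1$, nor the best constant in Theorem~\ref{thm:gap}. Proposition~\ref{prop:sharp} shows that a formula valid for all channels must go beyond a single Gaussian auxiliary variable.

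\appendices
\section{Proof of Proposition~\ref{prop:ach}}\label{app:ach}
We follow the likelihood-encoder argument used in \cite{GCP}. The soft-covering lemma for general alphabets \cite[Sec.~VII]{Cuff} states the following. Draw $\lceil e^{nR'}\rceil$ codewords i.i.d.\ from $P_U^n$, and pass a uniformly chosen one through $P_{Y|U}^n$. If $R'>I(U;Y)$, the expected total variation distance between the output law and $P_Y^n$ tends to zero.

Given $0<R<R(U,X)$, choose $R'>\max\{I(U;S),I(U;Y_2)\}$ with $R+R'<I(U;Y_1)$. Draw codewords $U^n(w,l)$ i.i.d.\ from $P_U^n$, where $w$ has rate $R$ and $l$ has rate $R'$. Consider the law $\bar P$ in which $(W,L)$ is uniform, $(X^n,S^n)$ is generated from $U^n(W,L)$ through $P_{XS|U}^n$, and the outputs follow \eqref{eq:ch}. On average over the codebook, four quantities tend to zero:
\begin{itemize}
\item the error probability in decoding $(W,L)$ from $Y_1^n$, by the channel coding theorem;
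\item the distances $\|\bar P_{WS^n}-P_WP_S^n\|$ and $\|\bar P_{WY_2^n}-P_WP_{Y_2}^n\|$, by soft covering;
\item the probability that $\frac1n\sum_iX[i]X[i]^\top\not\preceq(1+\eta)\E[XX^\top]$, by the law of large numbers.
\end{itemize}
Fix codebooks along which all four vanish. The actual encoder draws $X^n$ from $\bar P_{X^n|WS^n}$, and sends zero instead if the result violates \eqref{eq:pow2}. The actual law of $(W,S^n,X^n,Y_1^n,Y_2^n)$ is then within $o(1)$ of $\bar P$ in total variation. So the error probability and the leakage $\delta_n$ tend to zero. Continuity of entropy on a finite set gives $I(W;Y_2^n)\leq\delta_n\log|\mathcal W|+\log2=o(n)$.

Finally, for a jointly Gaussian triple with $\E[XX^\top]\in\mathcal Q$, apply this result to $(U,\theta X,S)$ and let $\theta\uparrow1$. The informations $I(U;Y_j)$ are continuous in $\theta$, and $I(U;S)$ does not change.

\section{Proofs of Lemmas~\ref{lem:norm} and~\ref{lem:thomas}}\label{app:lem}
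\emph{Lemma~\ref{lem:norm}.} A zero-mean Gaussian pair $(X,S)$ satisfies $\E[XX^\top]\in\mathcal Q$ exactly when it can be written as $TV'$ with $T\in\mathcal T$ and $V'$ standard Gaussian. This proves the formula for $R_G$.

For the second claim, put
\[
K^*:=K_n/\sigma+J^\top(I-K_{SS}/\sigma)J.
\]
Then $K_n\preceq\sigma K^*$, $K^*_{SS}=I$, and $K^*_{XX}=K_{XX}/\sigma\in\mathcal Q$. Let $T_S:=K^*_{XS}$ and $T_X:=(K^*_{XX}-T_ST_S^\top)^{1/2}$, so that $T\in\mathcal T$ and $K^*=TT^\top$. The averaged second moment of $(X[i]-T_SS[i],\,S[i])$ is at most $\sigma\operatorname{diag}(T_X^2,I)$. Hence $X[i]-T_SS[i]$ lies in the range of $T_X$ almost surely. With $T_X^\dagger$ the pseudoinverse, $X'[i]:=T_X^\dagger(X[i]-T_SS[i])$ has the required properties.

\emph{Lemma~\ref{lem:thomas}.} Let $Y':=(\Gamma'-\Gamma)^{1/2}V+N'$ with fresh standard Gaussian noise. Then
\[
I_{\Gamma'}-I_\Gamma=h(Y'^n|Y_\Gamma^n)-h(N'^n).
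\]
Let $LY_\Gamma$ be the best linear estimate of $Y'$ when $V\sim\mathcal N(0,K)$, and let $\Sigma_e$ be its error covariance. Under the actual ensemble, the averaged second moment of $Y'[i]-LY_\Gamma[i]$ is at most $\Sigma_e$, because $K_n\preceq K$. Thus $h(Y'^n|Y_\Gamma^n)\leq\frac n2\log\det(2\pi e\Sigma_e)$. Equality holds for i.i.d.\ $V[i]\sim\mathcal N(0,K)$, for which $I_{\Gamma'}-I_\Gamma=n[f_K(\Gamma')-f_K(\Gamma)]$.

\section{Proof of Lemma~\ref{lem:noise}}\label{app:noise}
Write $\E^*$ for expectation under $P^*$. The density of $\tilde P$ with respect to $P^*$ is $\Lambda:=\mathbf 1_{\mathcal E}/P(\mathcal E|W,V^n)$. It satisfies
\[
\E^*[\Lambda|W,V^n]=1,\qquad\E^*[\Lambda^2]=\E^*\Big[\frac1{P(\mathcal E|W,V^n)}\Big]\leq\frac1{P(\mathcal E)}\leq\tau.
\]
By Jensen's inequality, $D(\tilde P\|P^*)\leq\log\E^*[\Lambda^2]\leq\log\tau$.

Abbreviate $Y:=Y_j^n$ and $N:=N_j^n$, and let $\imath(w,y):=\log[p^*(y|w)/p^*(y)]$. This function is smooth in $y$, and
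\[
\nabla_y\imath(W,Y)=\E^*[N|Y]-\E^*[N|Y,W].
\]
The right side is a difference of nested projections of $N$, so $\E^*|\nabla_y\imath|^2\leq n\ell_j$. The Gaussian Poincar\'e inequality states that $\operatorname{Var}\varphi(N)\leq\E|\nabla\varphi(N)|^2$ for smooth $\varphi$. Applied conditionally on $(W,V^n)$, it gives $\E^*[\operatorname{Var}^*(\imath|W,V^n)]\leq n\ell_j$. Hence, by the Cauchy--Schwarz inequality,
\[
\big|\E_{\tilde P}[\imath]-I_{P^*}(W;Y)\big|=\big|\E^*\big[\Lambda\,(\imath-\E^*[\imath|W,V^n])\big]\big|\leq\sqrt{\tau n\ell_j}.
\]
Finally, since $W$ has the same law under $\tilde P$ and $P^*$,
\[
I_{\tilde P}(W;Y)=\E_{\tilde P}[\imath]+D(\tilde P_{WY}\|P^*_{WY})-D(\tilde P_Y\|P^*_Y).
\]
Both divergences lie in $[0,\log\tau]$ by data processing, which proves the lemma.

\end{document}
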